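# Remembering with Noise - How Many Messages Survive a Random Boolean Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered circuits of randomly wired noisy gates are usually described by their magnetization. We ask whether they remember more than this order parameter when sender and receiver know the wiring and have access to entire layers. For independently drawn gates with fixed error probability $0<\epsilon<1/2$, we bound the mean effective number of surviving messages by the corresponding numbers for disorder-averaged blocks of layers. With $N$ identically distributed gates per layer, of any type and fan-in, this mean falls to $O(\sqrt N)$ within $O(\log N)$ layers. For fixed fan-in and uniform wiring, suppose that every cycle of the magnetization map is hyperbolic and that all but finitely many points converge to one of finitely many attracting cycles. The number of messages then tends to the number of attracting periodic points, from logarithmic to exponential depth. For majority gates at the critical noise, its mean is of order $1+\sqrt N/L$ at every depth $L\ge C\log N$.

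---

Every computation carries information from one stage to the next, and unreliable components lose part of it on the way. A designer can counter this loss with redundancy and coding. Much less is known about the storage available in networks whose connections were never designed.

Von Neumann [1] showed that majority gates, each failing with a small probability $\epsilon$, can protect a bit. The noise that formulas of odd fan-in tolerate was later determined exactly [2,3]. For arbitrary circuits of $k$-input gates, Evans and Schulman [4] proved that information decays with depth when $k(1-2\epsilon)^2<1$. Reversible circuits forget at logarithmic depth for any $\epsilon>0$ [5], but irreversible gates can remove entropy, and that argument does not apply to them.

Mozeika, Saad and Raymond [6] studied randomly wired layered circuits and identified the known thresholds with phase transitions of the magnetization; see also [7,8]. Their equations govern the output of a typical gate at infinite width. Makur, Mossel and Polyanskiy [9], working with noise on the wires, allowed the receiver to know the graph and read a whole layer. They showed by monotone coupling that this does not move the threshold for majority gates or for a two-input rule. Such a coupling is unavailable for general gates. For noisy random quantum circuits, loss of the input has been proved at linear depth [10], and examined at logarithmic depth for inputs independent of the circuit [11].

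The description in [6] leaves room for a hidden memory. A circuit with known wiring is a code, and it could store information in correlations among many gates long after the magnetization has relaxed. We will see that noiseless circuits can store extensively many bits in this way.

In this Letter we show that any positive gate noise destroys this extensive memory, even if the inputs are chosen after inspecting the circuit. We first compare a circuit with its disorder average, without assuming monotone gates or strong noise. We then count the surviving messages exactly for hyperbolic magnetization maps of the kind described above, and up to constants at the majority transition. The main tool is hypercontractivity [12,13]. Its use for mixing follows [14], and reference measures that change with time appear in [15].

The circuit has layers $0,\dots,L$ of $N$ spins each. Every gate is a random Boolean function of the preceding layer, and different gates are drawn independently. Once drawn, the circuit is fixed. During operation each gate output is flipped independently with probability $\epsilon$, and we put $\theta=1-2\epsilon\in(0,1)$. Let $K_L(x,y)$ be the probability of output $y\in\{\pm1\}^N$ given input $x\in\{\pm1\}^N$. For quantities depending on the circuit, both $\mathbb E$ and a bar denote the disorder average.

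In the *standard ensemble*, following [6], each gate draws a function $\alpha:\{\pm1\}^k\to\{\pm1\}$ from a fixed distribution. Its $k$ arguments are chosen independently and uniformly from the preceding layer. Write $m(x)=N^{-1}\sum_i x_i$, and let $\pi_v$ be the law of $N$ independent spins of mean $v$. The averaged one-layer kernel is
$$\bar P(x,\cdot)=\pi_{g(m(x))},\qquad g(m)=\theta\sum_{S\in\{\pm1\}^k}\overline{\alpha(S)}\prod_{j=1}^k\frac{1+mS_j}{2}.\tag{1}$$
Thus $g$ is the magnetization map of [6], and $\bar K_L=\bar P^L$. Positive constants $c,C$ may change from line to line and depend on $\epsilon$, $k$ and the law of $\alpha$, but not on $N$ or $L$.

A *kernel* will mean a nonnegative matrix with row sums at most one. Its effective number of messages is
$$\mathcal M(K)=\sum_y\max_x K(x,y).\tag{2}$$
For a channel, $\log\mathcal M$ is the maximal leakage [16], an upper bound on the Shannon capacity. In any code, the probabilities of correctly decoding the individual messages sum to at most $\mathcal M$. Also, $\mathcal M-1$ bounds the total variation distance $d_{\rm TV}$ between any two rows. We take the maximum in (2) before averaging, so both encoder and decoder may depend on the circuit.

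The function $\mathcal M$ is convex and subadditive. Directly from (2),
$$\mathcal M(KK')\le\mathcal M(K'),\qquad \mathcal M(KK')\le\sum_z\max_xK(x,z)\,(K'\mathbf 1)(z)\le\mathcal M(K).\tag{3}$$
If the distinct nonzero rows of $K$ are probability vectors $\nu_1,\dots,\nu_n$, then $\max_i\nu_i\le\nu_1+\sum_{i<n}(\nu_{i+1}-\nu_i)_+$ gives
$$\mathcal M(K)\le1+\sum_{i<n}d_{\rm TV}(\nu_i,\nu_{i+1}).\tag{4}$$
The Fisher information of $\pi_v$ is $N/(1-v^2)$, so Cauchy–Schwarz gives
$$d_{\rm TV}(\pi_v,\pi_{v'})\le\tfrac12\sqrt N\,|\arcsin v-\arcsin v'|.\tag{5}$$

Convexity implies $\mathbb E\mathcal M(K_L)\ge\mathcal M(\bar K_L)$. At $\epsilon=0$ the gap can be exponential. Take uniformly random truth tables with $k\ge3$, so that $g=0$ and $\mathcal M(\bar K_L)=1$. For two states at relative Hamming distance $D\ge1/4$, the next gates disagree independently with probability $[1-(1-D)^k]/2\ge37/128>1/4$, as in [17]. By Hoeffding's inequality, the distance drops below $1/4$ with exponentially small probability per layer. Apply a union bound to a code of $e^{cN}$ inputs at mutual distance at least $1/4$, with $c$ small. With probability tending to one, $\mathcal M(K_L)\ge e^{cN}$ for all $L\le e^{cN}$.

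To see what noise changes, we begin with one spin. Let $Th(z)=(1-\epsilon)h(z)+\epsilon h(-z)$, and write $\|h\|_{p,\mu}=(\sum_z\mu(z)h(z)^p)^{1/p}$ for $h\ge0$. For uniform $\nu$ the following is Bonami's inequality [12]. We need it for every bias, and include a proof by Gross's method [13].

**Lemma 1.** *If $p-1=\theta^2(q-1)>0$, then $\|Th\|_{q,\nu}\le\|h\|_{p,\nu T}$ for every $h\ge0$ and every probability measure $\nu$ on $\{\pm1\}$.*

*Proof.* By continuity we may assume that $h$ and $\nu$ are positive. Let $T_s$ be the semigroup with generator $\mathcal Lf(z)=[f(-z)-f(z)]/2$, so that $T=T_\tau$ with $e^{-\tau}=\theta$. For $0\le s\le\tau$ set
$$f=T_sh,\quad q_s=1+(p-1)e^{2s},\quad \nu_s=\nu T_{\tau-s},\quad F=f^{q_s},\quad t=1/q_s .$$
We show that $\Phi(s)=\log\|f\|_{q_s,\nu_s}$ is nonincreasing. Put $\omega=\nu_s(1)$, $F_\pm=F(\pm1)$ and $\operatorname{Ent}F=\nu_s(F\log F)-\nu_s(F)\log\nu_s(F)$. Differentiation gives
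$$\begin{aligned}q_s\nu_s(F)\,\Phi'&=2(1-t)\operatorname{Ent}F-\nu_s\big(\mathcal LF-q_sf^{q_s-1}\mathcal Lf\big)\\&=2(1-t)\Big[\operatorname{Ent}F-\tfrac14\big(\omega J_t+(1-\omega)J_{1-t}\big)\Big],\end{aligned}$$
where, by Taylor's formula,
$$J_t=\frac{(1-t)F_++tF_--F_+^{1-t}F_-^{t}}{t(1-t)}=\int_{F_+}^{F_-}(F_--u)F_+^{1-t}u^{t-2}\,du .$$
Cauchy–Schwarz in this integral gives $J_tJ_{1-t}\ge J_{1/2}^2$. Since $J_{1/2}=2(\sqrt{F_+}-\sqrt{F_-})^2$,
$$\tfrac14\big(\omega J_t+(1-\omega)J_{1-t}\big)\ge\sqrt{\omega(1-\omega)}\,\big(\sqrt{F_+}-\sqrt{F_-}\big)^2 .$$
The two-point logarithmic Sobolev inequality [14, Theorem A.2] states that
$$\operatorname{Ent}F\le\frac{\omega(1-\omega)}{\Lambda(\omega,1-\omega)}\big(\sqrt{F_+}-\sqrt{F_-}\big)^2,$$
where $\Lambda(u,v)=(u-v)/(\log u-\log v)$ and $\Lambda(u,u)=u$. Since $\Lambda(u,v)\ge\sqrt{uv}$, we obtain $\Phi'\le0$. ∎

The inequality extends to a block of any depth, with the disorder in the role of the spin before the noise acts.

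**Lemma 2.** *Let $B$ be the kernel of consecutive layers, possibly with a nonrandom set of rows replaced by zero. For $p,q$ as in Lemma 1, every $x$ and every nonrandom $h\ge0$,*
$$\big(\mathbb E\,[Bh(x)]^q\big)^{1/q}\le\big(\bar B(h^p)(x)\big)^{1/p}.\tag{6}$$

*Proof.* Nonrandom kernels satisfy (6) by Jensen's inequality. The kernel that appends the noisy output of one gate to a list $x$ of previously computed spins also satisfies it. This is Lemma 1, with $\nu$ the law of that gate's noiseless output on $x$.

If independent kernels $B,B'$ satisfy (6), so does their product. Conditioning on $B'$ and then using Minkowski's inequality in $L^{q/p}$,
$$\begin{aligned}\big(\mathbb E[BB'h(x)]^q\big)^{p/q}&\le\Big(\mathbb E\Big[\sum_y\bar B(x,y)[B'h(y)]^p\Big]^{q/p}\Big)^{p/q}\\&\le\sum_y\bar B(x,y)\big(\mathbb E[B'h(y)]^q\big)^{p/q}\le\bar B\bar B'(h^p)(x).\end{aligned}$$
A block is a product of independent gate kernels and of nonrandom kernels that delete rows or discard old layers. ∎

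We can now change the exponent once per block, from nearly $\infty$ at the input to nearly $1$ at the output. For $b$ blocks define
$$q_j=1+\theta^{2j-b}\quad(0\le j\le b),\qquad w_j=\frac1{q_j}-\frac1{q_{j-1}}\quad(1\le j\le b).$$
The sum of the weights telescopes, and $w_j\le\min\{1/q_j,\,1-1/q_{j-1}\}$. Hence
$$\sum_jw_j<1,\qquad 0<w_j\le\theta^{|2j-b|-2}.\tag{7}$$

**Theorem 1.** *Divide a circuit with independently drawn gates into $b$ consecutive blocks of arbitrary lengths. Let $B_1,\dots,B_b$ be their kernels, each possibly with a nonrandom set of rows replaced by zero. Then*
$$\mathbb E\,\mathcal M(B_1\cdots B_b)\le4^{N\theta^b}\prod_{j=1}^b\mathcal M(\bar B_j)^{w_j}.\tag{8}$$

*Proof.* Let $\mu_0$ be counting measure on $\{\pm1\}^N$. With $\gamma_j=q_{j-1}/q_j>1$, define nonrandom measures by
$$\mu_j(y)=\|\bar B_j(\cdot,y)\|_{\gamma_j,\mu_{j-1}}.$$
Since $q_j-1=\theta^2(q_{j-1}-1)$, Jensen's inequality, Lemma 2 and Minkowski's inequality give
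$$\mathbb E\|B_jh\|_{q_{j-1},\mu_{j-1}}\le\|\bar B_j(h^{q_j})\|_{\gamma_j,\mu_{j-1}}^{1/q_j}\le\|h\|_{q_j,\mu_j}.$$
Apply this successively to $h=B_{j+1}\cdots B_b\mathbf 1_{\{y\}}$, which is independent of $B_j$. A norm for counting measure dominates the maximum, so
$$\mathbb E\max_x(B_1\cdots B_b)(x,y)\le\mu_b(y)^{1/q_b}.$$
By Hölder's inequality the sum over $y$ is at most $2^{N(1-1/q_b)}|\mu_b|^{1/q_b}$, where $|\mu|$ denotes total mass.

To bound this mass, note that
$$\mu_j(y)\le\big[\max_x\bar B_j(x,y)\big]^{1-1/\gamma_j}\big[(\mu_{j-1}\bar B_j)(y)\big]^{1/\gamma_j}.$$
Summing and applying Hölder's inequality again yields
$$|\mu_j|^{1/q_j}\le\mathcal M(\bar B_j)^{w_j}\,|\mu_{j-1}|^{1/q_{j-1}}.$$
Finally, $|\mu_0|=2^N$ and $1/q_0=1-1/q_b\le\theta^b$. ∎

The exponent $N\theta^b$ is optimal up to a constant factor. For $N$ parallel wires with an independent uniform sign at each gate, and blocks of one layer, $\mathcal M(\bar B_j)=1$ while $\mathcal M(K_b)=(1+\theta^b)^N$.

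Two general consequences follow. In the standard ensemble, equal blocks and (3) give
$$\mathcal M(\bar P^L)\le\mathbb E\mathcal M(K_L)\le4^{N\theta^b}\mathcal M\big(\bar P^{\lfloor L/b\rfloor}\big),\qquad1\le b\le L.\tag{9}$$
The prefactor is $1+o(1)$ for $b=\lceil C\log N\rceil$. Knowledge of the circuit therefore extends the lifetime of its memory by at most a logarithmic factor, whatever the map $g$.

Next, suppose only that the gates within each layer are identically distributed, with any fan-in. Every averaged one-layer row is then some $\pi_v$ with $|v|\le\theta$. Order the rows by $v$ and use (4), (5) and blocks of one layer to obtain
$$\mathbb E\mathcal M(K_L)\le4^{N\theta^L}\big(1+\sqrt N\arcsin\theta\big).\tag{10}$$
Beyond depth $\log N/\log(1/\theta)$, the mean capacity is at most $\frac12\log_2N+O(1)$ bits.

To obtain an exact count we return to the standard ensemble. The multiplier of a cycle of $g$ is the product of $g'$ along it. The cycle is *attracting* if the multiplier has modulus less than one, and *repelling* if it has modulus greater than one.

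**Theorem 2.** *In the standard ensemble, suppose that $g$ has finitely many attracting cycles, with $r$ points in total, and that every other cycle is repelling. Suppose also that all but finitely many points of $[-1,1]$ converge to an attracting cycle. Then there are $c,C>0$ such that, as $N\to\infty$,*
$$\sup_{C\log N\le L\le e^{cN}}\mathbb E\,|\mathcal M(K_L)-r|\longrightarrow0.\tag{11}$$
*In this range, $r$ messages can be sent with vanishing mean error using the magnetization alone. If $r=1$, the upper restriction on $L$ is unnecessary.*

*Proof.* Let $E$ be the finite exceptional set. It is forward invariant, so each of its points eventually lands on a repelling cycle. Let $d$ be a common period of all cycles, let $G=g^d$ be the $d$-th iterate, and let $z_1,\dots,z_r$ be the attracting fixed points of $G$. Choose $\rho<1$ and disjoint intervals $U_i=[z_i-\delta,z_i+\delta]$ on which $|G'|<\rho$. Put
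$$\sigma=N^{-1/2}\log N,\qquad I_i=[z_i-\sigma,z_i+\sigma].$$

Under $\bar P$ the magnetization $m_\ell$ is a Markov chain. Write $u_t=m_{dt}$. Hoeffding's inequality and the Lipschitz continuity of $g$ give
$$\Pr\big(|u_{t+1}-G(u_t)|>v\mid u_t\big)\le Ce^{-cNv^2}.\tag{12}$$
Fix $\eta>0$. If all one-layer fluctuations are below a sufficiently small constant, contraction on $U_i$ keeps a chain started in $I_i$ within $\eta$ of the orbit of $z_i$. For such a start and large $N$, therefore,
$$\Pr\big(|m_\ell-g^\ell(z_i)|>\eta\text{ for some }\ell\le L\big)\le CLe^{-c(\eta)N}.\tag{13}$$

*(a) Capture.* We claim that there is $t_0=O(\log N)$ with the following property. From any start, with probability $1-O(1/N)$, a single interval $I_i$ contains $u_t$ for all $t_0\le t\le N$.

Let $z$ be a repelling fixed point of $G$, and let $H$ be a Lipschitz constant of $G$. Choose $\lambda>1$ and $\delta'>0$ so that $|G(u)-z|\ge\lambda^2|u-z|$ for $|u-z|\le\delta'$. Take $\delta'$ small enough that
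$$Q_z=\{u:\delta'\le|u-z|\le(H+1)\delta'\}$$
avoids $E$. For a large constant $A$, put $X(u)=\sqrt N|u-z|$ and $V(u)=\min\{1,A/X(u)\}$.

Suppose $|u_t-z|\le\delta'$. If $X=X(u_t)\ge A$, then (12) bounds the conditional mean of $V(u_{t+1})$ by
$$V(u_t)\big[\lambda^{-1}+C(X/A)e^{-cX^2}\big]\le(1-c)V(u_t).$$
If $X<A$, then $V(u_t)=1$. The binomial central limit theorem, uniform for spin means in $[-\theta,\theta]$, gives $X(u_{t+1})\ge2A$ with probability bounded away from zero. So the conditional mean of $V$ again contracts by a fixed factor.

Since $V\ge N^{-1/2}$ in this neighborhood, the probability of staying there for $t$ steps is at most $\sqrt N(1-c)^t$. This is below $1/N$ for some $t=O(\log N)$. By (12), an exit within that time lands in $Q_z$ except with exponentially small probability.

By compactness, a bounded number of iterations takes any point to within $\delta/2$ of an attracting point or $\delta'/2$ of a repelling one. From the sets $Q_z$, a bounded number suffices to reach the former. The chain follows these bounded orbit segments to any fixed accuracy, except with exponentially small probability. It therefore enters some $U_i$ within $O(\log N)$ steps, with probability $1-O(1/N)$.

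By (12), all fluctuations up to step $N$ are at most $(1-\rho)\sigma/2$, except with probability $CNe^{-c\log^2N}$. On this event the distance from $z_i$, $t$ steps after entry, is at most $\rho^t\delta+\sigma/2$. This proves the claim.

*(b) Contraction near an attractor.* Let $\Pi_i$ be the diagonal indicator matrix of the states with magnetization in $I_i$. We claim that
$$\mathcal M(\Pi_i\bar P^{ds})\le1+C\rho^s\log N,\qquad1\le s\le\log N.\tag{14}$$
Start two chains at adjacent magnetizations in $I_i$, and generate corresponding spins from the same uniform variables. The conditional mean of $|m_{\ell+1}-m'_{\ell+1}|$ is then $|g(m_\ell)-g(m'_\ell)|$.

Choose $\eta$ so small that the Lipschitz constants of $g$ on the $\eta$-neighborhoods of $d$ consecutive orbit points have product at most $\rho$. By (13), the mean distance after $ds-1$ layers is at most
$$C\rho^s/N+Cse^{-cN}\le C\rho^s/N.$$
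By (5), the two rows of $\bar P^{ds}$ differ by at most $C\rho^s/\sqrt N$ in total variation. There are at most $\sqrt N\log N$ adjacent pairs, so (4) gives (14).

*(c) One message per attracting point.* Choose $b=O(\log N)$ with $\theta^b\le N^{-2}$. Take $b$ blocks of lengths $ds_j$, where
$$s_j=\begin{cases}\lceil2\log\log N/\log(1/\rho)\rceil,&|2j-b|\le\log\log N,\\1,&\text{otherwise.}\end{cases}$$
Their total length is $O(\log N)$. Let $B_j$ be their kernels, and put $K^{(i)}=(\Pi_iB_1)\cdots(\Pi_iB_b)$. Theorem 1, together with (7) and (14), gives
$$\log\mathbb E\mathcal M(K^{(i)})\le\frac CN+\frac C{\log N}+C\theta^{\log\log N}\log\log N=o(1).\tag{15}$$

*(d) Inputs that depend on the circuit.* Consider three consecutive, independent parts of the circuit. The first, $K'$, has $b$ layers. The second, $K''$, has $dt_0$ layers. The third consists of the blocks in (c). Since the $I_i$ are disjoint, the kernel of the third part is $\sum_iK^{(i)}+K^{\rm bad}$ with $K^{\rm bad}\ge0$.

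By (a), $\mathbb E(K''K^{\rm bad}\mathbf 1)(y)\le C/N$ for every fixed state $y$. Independence, (3) and (10) now give
$$\mathbb E\mathcal M(K'K''K^{\rm bad})\le\frac CN\,\mathbb E\mathcal M(K')=O(N^{-1/2}).$$
Each of the other $r$ terms contributes at most $1+o(1)$, by (3) and (15). Further layers cannot increase $\mathcal M$, so
$$\mathbb E\mathcal M(K_L)\le r+o(1)\quad\text{uniformly for }L\ge C\log N.\tag{16}$$

For the lower bound, fix one input with magnetization in each $I_i$. Decode by the nearest of the $r$ distinct points $g^L(z_i)$. By (13), the sum of the error probabilities has mean $o(1)$ for $L\le e^{cN}$, with $c$ small. Hence $\mathbb E(r-\mathcal M(K_L))_+=o(1)$, which together with (16) proves (11). When $r=1$, the bound $\mathcal M(K_L)\ge1$ holds at every depth. ∎

We now turn to particular gates. Parity gates have $g(m)=\pm\theta m^k$, and uniformly random truth tables have $g=0$. In both cases $r=1$ for every $\epsilon>0$. The circuits that stored extensively many bits at $\epsilon=0$ thus forget all inputs within $O(\log N)$ layers under arbitrarily weak fixed noise.

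For the majority gate MAJ-$k$, with odd $k\ge3$,
$$g'(m)=\theta\kappa\,(1-m^2)^{(k-1)/2},\qquad\kappa=\frac k{2^{k-1}}\binom{k-1}{(k-1)/2}.$$
The map $g$ is odd and increasing, and it is strictly concave on $[0,1]$. The transition occurs at $\epsilon^*=(1-1/\kappa)/2$, which is $1/6$ for $k=3$. Above it, $g$ is a contraction and $r=1$. Below it, $0$ is repelling and every other point converges to one of two attracting fixed points, so $r=2$. The single bit found in [6] is therefore the entire memory of the ordered phase.

Permanent faults are covered as well. Inverting each gate independently and permanently with probability $\chi<1/2$ multiplies $g$ by $1-2\chi$. The circuit is no longer monotone, but Theorem 2 applies, with $r=2$ if $\theta\kappa(1-2\chi)>1$ and $r=1$ if $\theta\kappa(1-2\chi)<1$.

At the transition the fixed point is neutral, and the memory decays as a power of the depth.

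**Theorem 3.** *For the standard ensemble of MAJ-$k$ gates with odd $k\ge3$ and $\epsilon=\epsilon^*$, all sufficiently large $N$ and all $L\ge C\log N$,*
$$\max\Big\{1,\frac{c\sqrt N}{L}\Big\}\le\mathbb E\mathcal M(K_L)\le1+\frac{C\sqrt N}{L}.\tag{17}$$

*Proof.* Here $0\le g'(m)\le1-m^2$. We first show that if the numbers of positive spins in $x$ and $x'$ differ by one, then
$$d_{\rm TV}\big(\bar P^t(x,\cdot),\bar P^t(x',\cdot)\big)\le C/\sqrt{Nt},\qquad t\ge1.\tag{18}$$
We use a supermartingale coupling of the kind familiar from mean-field spin dynamics [18]. The averaged state is uniform given its number of positive spins, so it suffices to couple these numbers.

When they differ by $D>0$, their next values are binomial with parameters $p<p'$ in $[\epsilon,1-\epsilon]$, where $N(p'-p)\le D$. Use a maximal coupling, drawing independently from the two residual laws if the values do not merge. Once merged, they stay together. The binomial likelihood ratio is monotone, so the residual supports are ordered. Thus the gap $D_j$ is a nonnegative supermartingale with $D_0=1$.

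Uniformly in this parameter range, the standard binomial estimates are
$$\max_n|{\rm Bin}_{p}(n)-{\rm Bin}_{p'}(n)|\le C\min\{N^{-1/2},p'-p\},$$
$$d_{\rm TV}({\rm Bin}_p,{\rm Bin}_{p'})\ge c\min\{1,\sqrt N(p'-p)\}.$$
They follow from Stirling's formula on differentiating the point and tail probabilities in $p$. Each residual law therefore has atoms at most $C/\sqrt N$. Choose $c_0$ so small that, given the past and $D_j>0$, the gap $D_j$ falls in any specified interval of length $2c_0\sqrt N$ with probability at most $1/2$.

Put $R=\sqrt{Nt}$ and $\psi(D)=1-e^{-D/R}$. Since $\psi$ is increasing and concave, $\psi(D_j)$ is a supermartingale. For $0\le D\le R$ and $D'\ge0$,
$$\psi(D')\le\psi(D)+\psi'(D)(D'-D)-c\min\{1,(D'-D)^2/R^2\}.$$
When $c_0\sqrt N\le D_j\le R$, the next increment has modulus at least $c_0\sqrt N$ with probability at least $1/2$. The conditional mean of $\psi$ then falls by at least $c/t$. As $\psi(1)\le1/R$,
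$$\sum_{j=1}^t\Pr(c_0\sqrt N\le D_j\le R)\le Ct/R.$$
Each summand is at least $\frac12\Pr(D_t>0)-1/R$, by the choice of $c_0$ and Markov's inequality. This proves (18).

Next run the chains from all $N+1$ initial magnetizations with common uniform variables, which preserves their order. Let $e_j$ be the mean magnetization gap between the two extreme chains. For $u\ge v$,
$$g(u)-g(v)\le(u-v)-(u-v)^3/12.$$
Jensen's inequality gives $e_{j+1}\le e_j-e_j^3/12$, whence $e_j\le C/\sqrt{j+1}$. After $\lfloor s/2\rfloor$ layers, the count differences between neighboring chains thus have mean sum at most $CN/\sqrt s$. Apply (18) and the triangle inequality over the remaining $\lceil s/2\rceil$ layers. By (4),
$$\mathcal M(\bar P^s)\le1+C\sqrt N/s,\qquad s\ge1.\tag{19}$$

In Theorem 1 take $b=\lfloor L/2\rfloor$ blocks of lengths $s_j=\lceil c_1L\sqrt{w_j}\rceil$. By (7), $\sum_j\sqrt{w_j}$ is bounded independently of $b$, so the total length is at most $L$ for small $c_1$. The weighted arithmetic–geometric mean inequality and (19) give
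$$\prod_j\mathcal M(\bar P^{s_j})^{w_j}\le1+C\sqrt N\sum_j\frac{w_j}{s_j}\le1+\frac{C\sqrt N}L .$$
For $L\ge C\log N$ the prefactor in (8) is at most $1+1/L$. The upper bound follows from (3).

For the lower bound we may assume $L\le\sqrt N$. The interval $|m|\le(kL)^{-1/2}$ is invariant under $g$, and $g'\ge1-1/(2L)$ on it. Choose at least $c\sqrt N/L$ inputs with magnetizations in this interval, spaced at least $8\sqrt{L/N}$ apart. Their images under $g^L$ are at least $4\sqrt{L/N}$ apart.

Since $g$ is $1$-Lipschitz and each layer adds conditional variance at most $1/N$, the mean square of $m_L-g^L(m_0)$ is at most $L/N$. By Chebyshev's inequality, decoding by the nearest image recovers each input with mean probability at least $3/4$. Summing over the inputs proves the bound. ∎

At depths of order $\log N$, Theorem 3 shows that the factor $\sqrt N$ in (10) is optimal up to a logarithm.

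The last argument also shows that the logarithmic depth in Theorem 2 is necessary for majority gates. At any $\epsilon$, choose $a\in(0,1]$ with $g'\ge a$ on $[-\frac12,\frac12]$, and note that $|g'|\le k$. Orbits with $|m_0|\le k^{-L}/2$ stay in that interval for $L$ layers, and the chain deviates from them by at most $k^L/\sqrt N$ in root mean square. Inputs spaced at least $4(k/a)^L/\sqrt N$ apart can therefore be decoded as above. This gives $\mathbb E\mathcal M(K_L)\ge c\sqrt N(a/k^2)^L$, which diverges for $L\le c\log N$ with $c$ small.

We have bounded the memory of a noisy random circuit with known wiring in terms of its disorder average. Under the hypotheses of Theorem 2, the magnetization accounts for everything that survives logarithmic depth: no code adapted to the wiring transmits more. For majority gates the count is two messages below the transition, one above it, and of order $1+\sqrt N/L$ on average at it. For chaotic magnetization maps, (9) and (10) remain valid, but we have not determined the count. The proofs also require independently drawn gates, so recurrent networks and gates tailored to the whole graph lie outside their scope.

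---

[1] J. von Neumann, in *Automata Studies* (Princeton University Press, 1956), p. 43.

[2] B. Hajek and T. Weller, IEEE Trans. Inf. Theory **37**, 388 (1991).

[3] W. Evans and L. Schulman, IEEE Trans. Inf. Theory **49**, 3094 (2003).

[4] W. Evans and L. Schulman, IEEE Trans. Inf. Theory **45**, 2367 (1999).

[5] D. Aharonov, M. Ben-Or, R. Impagliazzo, and N. Nisan, arXiv:quant-ph/9611028.

[6] A. Mozeika, D. Saad, and J. Raymond, *Computing with Noise - Phase Transitions in Boolean Formulas*, arXiv:0908.3981.

[7] A. Mozeika and D. Saad, *On reliable computation by noisy random Boolean formulas*, arXiv:1206.4851.

[8] A. Mozeika, B. Li, and D. Saad, *Space of Functions Computed by Deep-Layered Machines*, arXiv:2004.08930.

[9] A. Makur, E. Mossel, and Y. Polyanskiy, *Broadcasting on Random Directed Acyclic Graphs*, arXiv:1811.03946.

[10] A. A. Mele et al., *Noise-induced shallow circuits and the absence of barren plateaus*, arXiv:2403.13927.

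[11] *On the complexity of random circuit sampling under general single-qubit noise*, arXiv:2612.34989.

[12] A. Bonami, Ann. Inst. Fourier **20**(2), 335 (1970).

[13] L. Gross, Amer. J. Math. **97**, 1061 (1975).

[14] P. Diaconis and L. Saloff-Coste, Ann. Appl. Probab. **6**, 695 (1996).

[15] L. Saloff-Coste and J. Zúñiga, Ann. Probab. **39**, 1161 (2011).

[16] I. Issa, A. B. Wagner, and S. Kamath, IEEE Trans. Inf. Theory **66**, 1625 (2020).

[17] B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).

[18] D. A. Levin, M. J. Luczak, and Y. Peres, Probab. Theory Relat. Fields **146**, 223 (2010).
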